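\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\pv}{\mathrm{p.v.}\!\int}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{The Error of Time--Frequency Water--Filling for Two Classes of Fast Doubly--Dispersive Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time--continuous doubly--dispersive Gaussian channels which are known at both ends and are periodic or, more generally, stationary and ergodic in time. Water--filling over the time--varying transfer function is usually justified by slow variation. We estimate its error for two classes of channels without such an assumption. In the first class the impulse response is smooth, causal and of finite delay, and its leading Taylor coefficient at zero delay is bounded away from zero. We expand the capacity up to $o(1)$ as the power grows, and show that the error converges to $2(\Lambda-\Lambda_\fr)$. Here $\Lambda$ is the sum of the positive Lyapunov exponents of the inputs which the channel annihilates, and $\Lambda_\fr$ is the same quantity for the frozen channel, averaged over time. The limit can have either sign, and it vanishes for monotone impulse responses at any Doppler spread. In the second class a fixed filter with bounded, square--integrable frequency response is followed by a direct path and a causal scattered part of mean energy $\varepsilon$. Here the error is at most $4\varepsilon$ at every power, with no smoothness or delay condition, and the factor $4$ cannot be lowered below $1$.
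\end{abstract}

\section{Introduction}
The capacity of a time--invariant Gaussian channel under a power constraint is obtained by water--filling along the frequency axis. Holsinger and Gallager \cite{Hol,Gal} proved this by restricting the input to an interval of length $\alpha$, diagonalizing the restricted channel, and letting $\alpha\to\infty$ with the help of the Kac--Murdock--Szeg\"o theorem. For a time--varying channel $H$ one would like to compute the same limit $I(S)$ by water--filling over a real function $\varsigma(x,\omega)$ of time and frequency. The result of that procedure is
\begin{equation}\label{eq:wf}
I_\varsigma(S)=\av{\int_{B\varsigma\ge1}\log(B\varsigma)\,d\omega},\qquad
S=\av{\int_{B\varsigma\ge1}\Big(B-\frac1\varsigma\Big)d\omega},
\end{equation}
where $\av{\cdot}$ is the time average and the second equation fixes the level $B$. The two usual choices of $\varsigma$ are the squared modulus of the time--varying transfer function and the symbol of the correlation operator $H^*H$.

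Formulas of this type were proposed for underspread channels by Barbarossa and Scaglione \cite{BS}. Farrell and Strohmer \cite{FS} gave eigenvalue estimates for exponentially decaying spreading functions, and Hammerich \cite{Ham} proved a water--filling theorem in the limit of slow variation in time and frequency. Jung \cite[Thm.~1]{Jung} considered a fixed channel instead. He stated that $I(S)=I_\sigma(S)$ if $H^*H$ has finite delay and a real, time--periodic, sufficiently regular symbol $\sigma$. As we explain in Section~\ref{sec:problem}, these hypotheses force $H^*H$ to be time--invariant if $\sigma$ is the Kohn--Nirenberg symbol, and the identity can fail if $\sigma$ is the Weyl symbol. The question raised in \cite{Jung}, what \eqref{eq:wf} says about a fixed fast--fading channel, is therefore a question about the size of the error.

The closest earlier work on our answer concerns discrete time and control. Levy, Zeitouni and Shamai \cite{LZS} expressed the high--SNR offset of ergodic band matrices by Lyapunov exponents, using the Thouless formula. The ergodic operator approach was continued in \cite{HMP,HHS}. These papers have finitely many degrees of freedom per unit time and do not water--fill. In our setting the occupied bandwidth grows with the power, so the behavior at the moving water line has to be controlled up to $o(1)$. In control theory, Bode's integral was extended to finite--dimensional time--varying systems by Iglesias \cite{Igl}, and to periodic systems by Sandberg and Bernhardsson \cite{SB}. The description of zeros by the inputs which a system blocks is also taken from control theory \cite{DFP}.

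\subsection{Main Results}
Let $(Hs)(x)=\int h(x,z)s(x-z)\,dz$, where $h$ is stationary and ergodic in $x$ in the sense of Section~\ref{sec:model}. This includes all $1$--periodic $h$. Write
\[
\tilde h(x,\zeta)=\int h(x,z)e^{-\zeta z}dz,\qquad \hat h(x,\omega)=\tilde h(x,2\pi i\omega).
\]
We attach two numbers to a causal channel of finite delay. Its \emph{zero dynamics} $\mathcal Z(H)$ is the space of $s\in L_{2,\mathrm{loc}}(\R)$ with $(Hs)(x)=0$ for all large $x$. The growth rate of $s$ is $\limsup_{\alpha\to\infty}\alpha^{-1}\log(1+\|s\|_{L_2[0,\alpha]})$. Let $n(\gamma)$ be the codimension in $\mathcal Z(H)$ of the functions with growth rate at most $\gamma$. Put
\begin{equation}\label{eq:Lambda}
\Lambda(H)=\int_0^\infty n(\gamma)\,d\gamma,\qquad
\Lambda_\fr(H)=\Big\langle\sum_{\tilde h(x,\zeta)=0,\ \re\zeta>0}\re\zeta\Big\rangle ,
\end{equation}
counting zeros with multiplicity. Thus $\Lambda$ is the sum of the positive Lyapunov exponents of the zero dynamics, and $\Lambda_\fr$ is its counterpart for the channel frozen at time $x$. We use the same definitions for operators $1+V$, with $1+\tilde v$ in place of $\tilde h$.

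\begin{theorem}\label{thm:1}
Let $h$ be stationary and vanish for $z\notin[0,D]$. Let it be smooth on $\R\times[0,\infty)$, with each derivative bounded by a deterministic constant. Suppose that for some $m\ge1$ and some constant $\rho_0$,
\[
\partial_z^jh(x,0)=0\quad(j<m-1),\qquad \rho(x):=|\partial_z^{m-1}h(x,0)|^{1/m}\ge\rho_0>0 .
\]
Then $\Lambda(H)$ is almost surely a finite constant, and as $S\to\infty$,
\begin{align}
I(S)&=a_mS^{1/(2m+1)}+\kappa+2\Lambda(H)+o(1),\label{eq:main1}\\
I_{|\hat h|^2}(S)&=a_mS^{1/(2m+1)}+\kappa+2\Lambda_\fr(H)+o(1),\label{eq:main2}
\end{align}
where
\[
a_m=(2m+1)\Big(\frac{2m\av{\rho}}{(2m+1)\pi}\Big)^{\frac{2m}{2m+1}},\qquad
\kappa=\re\av{\frac{\partial_z^mh(x,0)}{\partial_z^{m-1}h(x,0)}}.
\]
If $\sigma$ is the Weyl symbol of $H^*H$ and $\sigma_+=\max(\sigma,0)$, then $I_\sigma(S)/I(S)\to1$ and
\begin{equation}\label{eq:main3}
I(S)-I_\sigma(S)\to2\big(\Lambda(H)-\Lambda_\fr(H)\big)+\av{\pv\log\frac{|\hat h|^2}{\sigma_+}\,d\omega}\in(-\infty,\infty].
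\end{equation}
\end{theorem}

For $m=1$ the condition at $z=0$ only says that $h(x,0)$ stays away from zero, and $a_1=(12\av{\rho}^2/\pi^2)^{1/3}$. The second result holds at every power and needs no smoothness.

\begin{theorem}\label{thm:2}
Let $H=(1+V)G$. Here $G$ is a time--invariant filter with frequency response $\hat g\in L_2\cap L_\infty$, and $V$ has a stationary impulse response $v$ with $v(x,z)=0$ for $z<0$ and
$\varepsilon:=\av{\int|v|^2dz}<\infty$. Thus $\hat h=(1+\hat v)\hat g$.
\begin{enumerate}
\item[(i)] For all $S>0$,
\begin{equation}\label{eq:main4}
|I(S)-I_{|\hat h|^2}(S)|\le4\varepsilon .
\end{equation}
The factor $4$ cannot be replaced by a number smaller than $1$.
\item[(ii)] If $v$ is bounded and of finite delay, and $\hat g\neq0$ almost everywhere, then
\[
\lim_{S\to\infty}\big(I(S)-I_{|\hat h|^2}(S)\big)=2\big(\Lambda(1+V)-\Lambda_\fr(1+V)\big).
\]
\end{enumerate}
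\end{theorem}

The bound \eqref{eq:main4} does not depend on the power, the filter, the delay spread or the Doppler spread. It allows Gaussian $v$, and for $v=0$ it is the classical formula. Proposition~\ref{prop:sign} shows that $\Lambda-\Lambda_\fr$ can have either sign. It also shows that both numbers vanish if $\int|v|\,dz\le1$ in Theorem~\ref{thm:2}(ii), or if $m=1$ and $h(x,z)/h(x,0)$ is real and nonincreasing in $z$ in Theorem~\ref{thm:1}. For these channels water--filling over $|\hat h|^2$ becomes exact at high power, however fast the fading is.

Section~\ref{sec:sys} fixes the model and reduces the problem to a comparison of traces. Section~\ref{sec:trace} carries out the comparison in four steps: interval sections, a trace inequality, a Jensen formula and a change of time. We then combine the steps and discuss the sign of the error.

\section{System Model and Problem Statement}\label{sec:sys}
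Logarithms are natural and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. For $\lambda\ge1$ put
\[
\varphi(\lambda)=\log\lambda-1+1/\lambda,\qquad p(\lambda)=1-1/\lambda ,
\]
and let both functions be zero for $\lambda<1$. Then $0\le\varphi'\le1$, and $\varphi'$ is Lipschitz. We also use $\eta(\lambda)=\lambda-1-\log\lambda\ge0$, with $\eta(0)=\infty$. Note that $\varphi(\lambda)\le\eta(1/\lambda)$ for all $\lambda>0$.

\subsection{System Model}\label{sec:model}
Let $\theta$ be an invertible, ergodic, measure--preserving map of a standard probability space with points $\xi$. A jointly measurable function $h_\xi(x,z)$ is called \emph{stationary} if $h_{\theta\xi}(x,z)=h_\xi(x+1,z)$. We suppress $\xi$ and write $\av{a}=\mathbb E\int_0^1a(x)\,dx$. A one--point space gives the periodic case. All channels below have finite mean energy,
\[
\|H\|_\tau^2:=\av{\int|h(x,z)|^2dz}<\infty .
\]
The receiver observes $Hs$ in complex white Gaussian noise of unit spectral density. Both ends know the whole realization of $h$.

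Let $P$ be multiplication by the indicator of $[0,\alpha]$. Almost surely $HP$ is Hilbert--Schmidt. With the eigenvalues $\lambda_k$ of $PH^*HP$, water--filling over parallel channels \cite{Gal} gives
\begin{equation}\label{eq:Ialpha}
I_\alpha(S)=\max_{q_k\ge0,\ \sum q_k\le\alpha S}\sum_k\log(1+\lambda_kq_k)
=\inf_{B>0}\Big\{\tr\varphi(B\,PH^*HP)+\frac{\alpha S}B\Big\}.
\end{equation}
As in \cite{Gal,Jung}, we set $I(S)=\lim_{\alpha\to\infty}I_\alpha(S)/\alpha$.

Let $\M$ be the von Neumann algebra of measurable, essentially bounded families of operators on $L_2(\R)$ with $A_{\theta\xi}=UA_\xi U^*$, where $(Uu)(x)=u(x+1)$. It carries the faithful normal semifinite trace $\tau(A)=\mathbb E\tr(\chi_{[0,1]}A\chi_{[0,1]})$, the trace per unit time \cite{LPV}. Let $\M_q$ consist of the $A\in\M$ with $\tau(|A|^q)<\infty$. For $H\in\M_2$ we have $\tau(H^*H)=\|H\|_\tau^2$. We use three standard facts, for which see \cite{FaK,FuK}.
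\begin{enumerate}
\item[(F1)] $\tau f(Y^*Y)=\tau f(YY^*)$ if $f\ge0$ and $f(0)=0$. The map $X\mapsto\tau\varphi(X)$ is increasing on positive operators. For positive $X,Y\in\M_1$ we have $|\tau\varphi(X)-\tau\varphi(Y)|\le\tau|X-Y|$.
\item[(F2)] $\tau\log(X^{1/2}YX^{1/2})=\tau\log X+\tau\log Y$ for positive invertible $X,Y\in1+\M_1$. (Along $Y_t=1+t(Y-1)$ both sides have the derivative $\tau(Y_t^{-1}(Y-1))$.)
\item[(F3)] If $0\le R$ increases to $1$, then $\tau(RX)\to\tau(X)$ for $X\in\M_1$.
\end{enumerate}
They also hold in the commutative algebra of bounded stationary symbols, with the trace $\av{\int\cdot\,d\omega}$.

\subsection{Problem Statement}\label{sec:problem}
Put $\Phi_\varsigma(B)=\av{\int\varphi(B\varsigma)\,d\omega}$. Differentiating in $B$ shows that \eqref{eq:wf} is equivalent to
\begin{equation}\label{eq:dual}
I_\varsigma(S)=\inf_{B>0}\{\Phi_\varsigma(B)+S/B\}.
\end{equation}
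(The power equation in \cite[Thm.~1]{Jung} lacks a factor $B$, which is present in the finite--interval formula of that paper. We have restored it.) We shall see that $I(S)$ has the same form, with a function $\Phi_H$.

Suppose that $I_1,I_2$ arise as in \eqref{eq:dual} from finite nonnegative functions $\Phi_1,\Phi_2$. Then
\begin{equation}\label{eq:transfer}
\sup_S|I_1-I_2|\le\sup_B|\Phi_1-\Phi_2|,\qquad
\lim_{S\to\infty}(I_1-I_2)=\lim_{B\to\infty}(\Phi_1-\Phi_2),
\end{equation}
whenever the last limit exists in $[-\infty,\infty]$. For the second claim note that $I_j(S)=o(S)$, while the levels $B\le B_0$ give at least $S/B_0$. So only large $B$ matter when $S$ is large. Our task is thus to estimate $\Phi_H-\Phi_\varsigma$.

This difference cannot be expected to vanish. Let first $\sigma=\sum_n\sigma_n(\omega)e^{2\pi inx}$ be the Kohn--Nirenberg symbol of $H^*H$, with $\sigma_n\in L_2$. Self--adjointness means $\sigma_n(\omega)=\overline{\sigma_{-n}(\omega+n)}$. If $\sigma$ is real, as assumed in \cite{Jung}, then also $\sigma_n=\overline{\sigma_{-n}}$. Hence $\sigma_n$ has period $n$, and so it vanishes for $n\ne0$.

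The alternative suggested in \cite{Jung} is the Weyl symbol $\sigma(x,\omega)=\int k(x+\frac z2,x-\frac z2)e^{-2\pi i\omega z}dz$, where $k$ is the kernel of $H^*H$. Take a real $u\in C_c^\infty(0,1)$ of norm one which is symmetric about $1/2$, and let $H$ project onto the span of its integer translates. This channel has finite delay, and $\sigma$ is real, smooth, periodic and rapidly decreasing in $\omega$. We have $I(S)=\log(1+S)\le S$. But $\sigma(1/2,0)=2$, so $\lim_{S\to0}I_\sigma(S)/S=\sup\sigma\ge2$.

\section{Asymptotic Trace Formulas}\label{sec:trace}
We do not use a symbol calculus. Instead we write $H=KH_0$, where $H_0$ can be diagonalized explicitly and $K=1+V$ is causal. A trace inequality shows that $K$ changes $\Phi$ by a linear term and a remainder. The linear term can be computed from the kernel of $V$. At high power the remainder becomes a regularized determinant of $K$, which causality allows us to evaluate.

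\subsection{Interval Sections}
The first step is routine. It combines the ergodic theorem with the estimate of Laptev and Safarov that is also used in \cite{Jung}. For discrete--time counterparts see \cite{LZS,HMP}.

\begin{lemma}\label{lem:sections}
(a) Let $A\in\M_2$ be self--adjoint, and let $f\ge0$ with $f(0)=f'(0)=0$ and $f'$ Lipschitz. Then $\alpha^{-1}\tr f(PAP)\to\tau f(A)$ almost surely.

(b) If $\|H\|_\tau<\infty$, then almost surely $\alpha^{-1}\tr\varphi(B\,PH^*HP)$ converges for all $B$ to a deterministic $\Phi_H(B)$, and $I(S)=\inf_B\{\Phi_H(B)+S/B\}$. The number $\Phi_H(B)$ depends continuously on $H$ in $\|\cdot\|_\tau$, and it equals $\tau\varphi(BH^*H)$ if $H\in\M$.

(c) Almost surely, $I(S)$ is the coding capacity for codewords in $L_2[0,\alpha]$ of energy at most $\alpha S$.
\end{lemma}
\begin{proof}
(a) The estimate of \cite{LS} states that, if $PA$ is Hilbert--Schmidt,
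\[
|\tr f(PAP)-\tr Pf(A)P|\le\tfrac12\|f''\|_\infty\|PA(1-P)\|_\HS^2 .
\]
Let $a$ be the kernel of $A$. For any $r$, the squared norm on the right is at most
\[
\int_0^\alpha\!\!\int_{|x-y|>r}|a|^2dy\,dx+\int_{[0,r]\cup[\alpha-r,\alpha]}\int|a|^2dy\,dx .
\]
Divide by $\alpha$, apply Birkhoff's theorem and let $r\to\infty$. This shows that it is $o(\alpha)$. Birkhoff's theorem also gives $\alpha^{-1}\tr Pf(A)P\to\tau f(A)$.

(b) For $H\in\M$ apply (a) to $H^*H$. For two channels $H,H'$, Mirsky's inequality for singular values gives
\[
|\tr\varphi(BPH^*HP)-\tr\varphi(BPH'^*H'P)|\le B\|(H-H')P\|_\HS\big(\|HP\|_\HS+\|H'P\|_\HS\big).
\]
After division by $\alpha$, the right side tends to $B\|H-H'\|_\tau(\|H\|_\tau+\|H'\|_\tau)$. Truncating $h$ to $\{|h|\le n,\ |z|\le n\}$ approximates $H$ by elements of $\M$. This proves convergence and continuity. The normalized traces are nondecreasing and uniformly Lipschitz in $B$. Hence the convergence is locally uniform in $B$, and the infimum in \eqref{eq:Ialpha} passes to the limit.

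(c) We use the usual likelihood--ratio bounds \cite{PPV}. The function $\Phi_H$ is convex in $\log B$ and tends to zero with $B$. So either it vanishes, and then $I=0$, or it is unbounded, and then the optimal levels $B$ in \eqref{eq:Ialpha} stay bounded as $\alpha\to\infty$. Put $\beta_k=\max(B\lambda_k,1)$.

For a codeword with coordinates $s_k$, compare the output with independent Gaussians of variances $\beta_k$. The log--likelihood ratio has mean $\sum_k[\varphi(\beta_k)+\lambda_k|s_k|^2/\beta_k]\le I_\alpha$. Its variance is $\sum_k[p(\beta_k)^2+2\lambda_k|s_k|^2/\beta_k^2]\le2I_\alpha$, because $p^2\le2\varphi$. By Chebyshev's inequality, a code with $M$ words is decoded correctly with probability at most $2I_\alpha/t^2+e^{I_\alpha+t}/M$, for any $t>0$. This gives the converse.

For Gaussian inputs of variances $Bp(\beta_k)$, the information density has mean $I_\alpha$ and variance $2\sum_kp(\beta_k)\le2I_\alpha$. The energy has mean $\alpha S$ and variance at most $B\alpha S=O(\alpha)$. Random coding at a power $S'<S$ therefore achieves $I(S')$, and the concave function $I$ is continuous.
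\end{proof}

\subsection{A Trace Inequality}
In this subsection $(\M,\tau)$ may be either of the two algebras of Section~\ref{sec:model}. Let $\Gamma\in\M_1$ and $A\in1+\M_2$ be positive. Put $R=p(\Gamma)$ and
\begin{equation}\label{eq:Delta}
\Delta(\Gamma,A)=\tau\varphi(\Gamma^{1/2}A\Gamma^{1/2})-\tau\varphi(\Gamma)-\tau\big(R(A-1)\big).
\end{equation}
This is the remainder after linearizing at $A=1$. It can be bounded uniformly in $\Gamma$, whether or not $\Gamma$ and $A$ commute.

\begin{lemma}\label{lem:sandwich}
For $0<\delta<1$ and $A_\delta=\max(A,\delta)$,
\begin{equation}\label{eq:sandwich}
-\tau\big(R\,\eta(A)\big)\le\Delta(\Gamma,A)\le\tau\big(R\,[A_\delta-A-\eta(A_\delta)]\big)+\tau\big((1-R)\,\eta(A_\delta^{-1})\big).
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] If $\Gamma$ is injective, then $\Delta(B\Gamma,A)\to-\tau\eta(A)\in[-\infty,0]$ as $B\to\infty$.
\item[(b)] If $A=K^*K$ with $K=1+V$ and $V\in\M_2$, then $-\tau\eta(A)\le\Delta(\Gamma,A)\le3\tau(V^*V)$.
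\end{enumerate}
\end{lemma}
\begin{proof}
Assume first that $A$ is invertible and $A-1\in\M_1$. We claim that
\begin{equation}\label{eq:core}
\tau(R\log A)\le\tau\varphi(\Gamma^{1/2}A\Gamma^{1/2})-\tau\varphi(\Gamma)\le\tau(R\log A)+\tau\big((1-R)\eta(A^{-1})\big).
\end{equation}
Let $\Sigma=\max(\Gamma,1)$. Then $R=1-\Sigma^{-1}$ and $\tau\varphi(\Gamma)=\tau\log\Sigma-\tau R$. By (F1), the bound $\varphi(\lambda)\le\eta(1/\lambda)$ and (F2),
\begin{align*}
\tau\varphi(\Gamma^{1/2}A\Gamma^{1/2})&\le\tau\varphi(A^{1/2}\Sigma A^{1/2})\le\tau\eta(A^{-1/2}\Sigma^{-1}A^{-1/2})\\
&=\tau\log A+\tau\log\Sigma-\tau R+\tau\big((1-R)(A^{-1}-1)\big).
\end{align*}
This is the upper bound in \eqref{eq:core}.

For the lower bound put $Y=A^{1/2}\Gamma^{1/2}$, $\Sigma'=\max(YY^*,1)$ and $Z=1+YRY^*$. By (F2), the bound $\log\lambda\le\lambda-1$ and $Y^*\Sigma'^{-1}Y\le1$,
\[
\tau\log Z\le\tau\log\Sigma'+\tau(\Sigma'^{-1/2}Z\Sigma'^{-1/2}-1)\le\tau\varphi(YY^*)+\tau R .
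\]
On the other hand $\Gamma R=\Sigma R=\Sigma-1$. So (F1) and (F2) give
\[
\tau\log Z=\tau\log\big(1+(\Sigma R)^{1/2}A(\Sigma R)^{1/2}\big)=\tau\log\Sigma+\tau\log\big(1-R+R^{1/2}AR^{1/2}\big).
\]
Since the logarithm is operator concave, Jensen's operator inequality \cite{HP} yields $\log(1-R+R^{1/2}AR^{1/2})\ge R^{1/2}(\log A)R^{1/2}$. The last three relations prove the lower bound in \eqref{eq:core}.

If $A$ is invertible and only $A-1\in\M_2$, replace $A$ by $1$ on the spectral subspace where $|A-1|<1/n$. The new operators lie in $1+\M_1$ and converge to $A$ in norm. By (F1), \eqref{eq:core} survives the limit. In general apply \eqref{eq:core} to $A_\delta$. The upper bound in \eqref{eq:sandwich} follows from $A\le A_\delta$. The lower bound follows from $\log A_\delta\ge A-1-\eta(A)$ on letting $\delta\to0$, again by (F1).

(a) As $B\to\infty$, $p(B\Gamma)$ increases to $1$. The operators $A_\delta-A$, $\eta(A_\delta)$ and $\eta(A_\delta^{-1})$ belong to $\M_1$. By (F3),
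\[
-\tau\eta(A)\le\liminf\Delta\le\limsup\Delta\le\tau(A_\delta-A)-\tau\eta(A_\delta).
\]
For $\delta\le1/2$ we have $\tau(A_\delta-A)\le\delta\,\tau\chi_{[0,1/2]}(A)$, which tends to zero with $\delta$. Also $\tau\eta(A_\delta)$ increases to $\tau\eta(A)$.

(b) Take $\delta=3/4$ and write $\lambda=t^2$, $\lambda_\delta=\max(\lambda,\delta)$. Both functions in the upper bound of \eqref{eq:sandwich} are at most $3(t-1)^2$. Indeed, $\lambda_\delta-\lambda-\eta(\lambda_\delta)$ is nonpositive for $\lambda\ge3/4$, and otherwise it is at most $\frac34-t^2=3(t-1)^2-(2t-\frac32)^2$. The derivative of $\eta(t^{-2})$ is $(t-1)\cdot2(t+1)t^{-3}$, and $2(t+1)t^{-3}<6$ for $t\ge\sqrt3/2$. So $\eta(t^{-2})\le3(t-1)^2$ in this range, and for smaller $t$ the function $\eta(1/\lambda_\delta)$ is constant. Hence $\Delta\le3\tau\big((|K|-1)^2\big)$.

Let $e$ be the spectral projection of $|K|$ for $\{|t-1|>1/n\}$. It has finite trace, and $|\tau(Ke)|\le\tau|Ke|=\tau(|K|e)$. Therefore
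\[
\tau(V^*V)\ge\tau(eV^*Ve)=\tau\big(e(|K|^2+1)\big)-2\re\tau(Ke)\ge\tau\big(e(|K|-1)^2\big).
\]
Let $n\to\infty$.
\end{proof}

\subsection{A Jensen Formula for the Zero Dynamics}
The next lemma evaluates $\tau\eta(K^*K)$ for causal $K$. Its first identity is a formula of Thouless type for a delay equation, in the spirit of \cite{LZS,Igl,SB}. Its second identity is the classical one behind Bode's integral.

We need Ruelle's multiplicative ergodic theorem \cite[Cor.~2.2]{Rue} in the following form. Let $M_n$ be the products of a measurable, uniformly bounded family of compact operators on a separable Hilbert space along a measure--preserving map. Then almost surely $(M_n^*M_n)^{1/2n}$ converges in norm to a compact operator. Moreover, $\|M_nu\|^{1/n}$ converges to the largest eigenvalue of that operator in whose eigenspace $u$ has a nonzero component, and to zero if there is none.

\begin{lemma}\label{lem:jensen}
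Let $v$ be stationary, bounded and zero for $z\notin[0,D]$, and let $K=1+V$. Then almost surely
\begin{equation}\label{eq:jensen}
\tau\eta(K^*K)=\|V\|_\tau^2-2\Lambda(K),\qquad
\av{\int\eta(|1+\hat v|^2)\,d\omega}=\|V\|_\tau^2-2\Lambda_\fr(K).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $D$ is an integer.

\emph{Step 1: passage to intervals.} By (F1), $K^*K$ and $KK^*$ have the same spectral distribution on $(0,\infty)$. Expanding and using cyclicity shows that $\tau((K^*K-1)^2)=\tau((KK^*-1)^2)<\infty$. So the masses at $0$ agree too, and $\tau\eta(K^*K)=\tau\eta(KK^*)$.

Let $L_\alpha$ be the compression of $KK^*$ to $L_2[0,\alpha]$. It differs from the identity by a compact operator. Jensen's inequality in an eigenbasis gives $\tr\eta(L_\alpha)\le\tr P\eta(KK^*)P$. For a lower bound, replace $\eta$ on $(-\infty,\delta]$ by its tangent at $\delta$, apply Lemma~\ref{lem:sections}(a) to $KK^*-1$, and let $\delta\to0$. Together with Birkhoff's theorem this yields
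\begin{equation}\label{eq:step1}
\alpha^{-1}\tr\eta(L_\alpha)\to\tau\eta(K^*K)\quad\text{almost surely.}
\end{equation}

\emph{Step 2: a determinant identity.} On $L_2[0,\alpha]$ put $V_\alpha=PVP$ and $K_\alpha=1+V_\alpha$, and let $N=PV\chi_{[-D,0]}$. The operator $V_\alpha$ is a Volterra operator with bounded kernel. So $K_\alpha$ is invertible, and its Carleman determinant is $\det_2K_\alpha=1$. The Hilbert--Schmidt operator $X_\alpha=-K_\alpha^{-1}N$ maps initial data on $[-D,0]$ to the solution of $Ku=0$ on $[0,\alpha]$. By causality, $L_\alpha=K_\alpha K_\alpha^*+NN^*=K_\alpha(1+X_\alpha X_\alpha^*)K_\alpha^*$. Hence
\[
\tr\eta(L_\alpha)=\|V_\alpha\|_\HS^2+\|N\|_\HS^2-2\log|{\det}_2K_\alpha|-\log\det(1+X_\alpha^*X_\alpha).
\]
For $V_\alpha$ of finite rank this is multiplicativity of the determinant, and both sides are continuous in the Hilbert--Schmidt norm. The first two terms add up to $\|PV\|_\HS^2$. With \eqref{eq:step1} we obtain
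\begin{equation}\label{eq:step2}
\alpha^{-1}\log\det(1+X_\alpha^*X_\alpha)\to\|V\|_\tau^2-\tau\eta(K^*K).
\end{equation}

\emph{Step 3: Lyapunov exponents.} Let $M_n$ map the initial data to $u(\cdot+nD)|_{[-D,0]}$. These are products, along $\theta^D$, of operators with uniformly bounded Hilbert--Schmidt norms, and $X_{nD}^*X_{nD}=\sum_{j=1}^nM_j^*M_j$. Write the eigenvalues of Ruelle's limit operator as $e^{D\gamma_i}$, with $\gamma_1\ge\gamma_2\ge\dots\ge-\infty$ and orthonormal eigenvectors $e_i$. Put $\Lambda'=\sum_i\max(\gamma_i,0)$. By norm convergence, the $i$-th singular value of $M_n$ grows at the rate $\gamma_i$ per unit time. Thus
\[
\det(1+X_{nD}^*X_{nD})\ge\det(1+M_n^*M_n)\ge e^{2nD\Lambda'+o(n)}.
\]
Conversely, choose $k$ with $\gamma_{k+1}<0$, and let $F=\{e_1,\dots,e_k\}^\perp$. By the uniform boundedness principle, $\|M_n|_F\|$ decays exponentially. One further step of the product gives $\sum_n\|M_n|_F\|_\HS^2<\infty$. Hadamard's inequality, in an orthonormal basis extending $e_1,\dots,e_k$, now yields
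\[
\det(1+X_{nD}^*X_{nD})\le\exp\Big(\sum_j\|M_j|_F\|_\HS^2\Big)\prod_{i\le k}\Big(1+\sum_{j\le n}\|M_je_i\|^2\Big)\le e^{2nD\Lambda'+o(n)}.
\]
So $2\Lambda'$ equals the constant on the right of \eqref{eq:step2}, almost surely.

Among the solutions of $Ku=0$ on $(lD,\infty)$, those of growth rate at most $\gamma>0$ have codimension $n_l(\gamma)=\#\{i:\gamma_i(\theta^{lD}\xi)>\gamma\}$. These numbers increase to $n(\gamma)$ as $l\to\infty$, and $\int_0^\infty n_l(\gamma)\,d\gamma=\Lambda'$ for every $l$. Therefore $\Lambda(K)=\Lambda'$, which proves the first identity.

\emph{Step 4: the frozen channel.} Fix $x$. The entire function $d=(1+\tilde v)e^{-\tilde v}$ tends to $1$ at infinity in $\re\zeta\ge0$, and there $\log|d|=O(|\tilde v|^2)$. So it has finitely many zeros $\zeta_j$ in $\re\zeta>0$. For large $t>0$ the Poisson--Jensen formula reads
\[
\log|d(t)|=\sum_j\log\Big|\frac{t-\zeta_j}{t+\bar\zeta_j}\Big|+\frac1\pi\int\frac{t\log|d(iw)|}{t^2+w^2}\,dw .
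\]
Multiply by $t$ and let $t\to\infty$, using $\tilde v(x,t)=O(1/t)$. This gives $\int\log|d(2\pi i\omega)|^2d\omega=2\sum_j\re\zeta_j$. Since $\eta(|1+\hat v|^2)=|\hat v|^2-\log|d|^2$, Plancherel's theorem and averaging give the second identity.
\end{proof}

\subsection{Factorization by a Change of Time}
Let $H$ be as in Theorem~\ref{thm:1}. Multiplying the output by a stationary phase factor changes none of the quantities in that theorem. We may therefore assume $\partial_z^{m-1}h(x,0)=\rho(x)^m$.

We remove the fading of this coefficient by a Liouville transformation. Put $y(x)=\int_0^x\rho$, and let $(Ju)(x)=\rho(x)^{1/2}u(y(x))$. Then $J$ is unitary and $\D:=J\partial J^*=\rho^{-1/2}\partial\rho^{-1/2}$. If $C$ is convolution with $c$, then $JCJ^*$ has the stationary kernel
\begin{equation}\label{eq:kernel}
\sqrt{\rho(x)\rho(x')}\;c\big(y(x)-y(x')\big),\qquad\text{and}\qquad\|JCJ^*\|_\tau^2=\av{\rho}\|c\|_{L_2}^2 .
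\end{equation}
In particular $H_0=(1+\D)^{-m}$ is a causal contraction in $\M_2$, and $H_0H_0^*$ is injective.

\begin{lemma}\label{lem:factor}
We have $H=KH_0$ with $K=1+V$. Here $v$ is stationary, vanishes for $z\notin[0,D]$, and is smooth on $\R\times[0,\infty)$ with bounded derivatives. Moreover $\Lambda(K)=\Lambda(H)$ and
\begin{equation}\label{eq:v0}
\re\av{v(x,0)}=\kappa+m\av{\rho}.
\end{equation}
\end{lemma}
\begin{proof}
Integrate by parts in $z$. This shows that $H(1+\D)$ is the sum of multiplication by $h(x,0)/\rho(x)$ and the channel with impulse response
\[
h(x,z)+\frac{\partial_zh(x,z)}{\rho(x-z)}+\frac{\rho'(x-z)}{2\rho(x-z)^2}\,h(x,z).
\]
Suppose that $h=az^j/j!+bz^{j+1}/(j+1)!+\dots$ near $z=0$. This operation lowers $j$ by one, replaces $a$ by $a/\rho$, and replaces $b/a$ by $b/a+\rho+(j+\frac12)\rho'/\rho$. For $j=0$ the new $a$ is the multiplication term and the new $b$ is the value of the new impulse response at $z=0$. After $m$ steps we get $H(1+\D)^m=1+V$ with
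\[
v(x,0)=\frac{\partial_z^mh(x,0)}{\rho^m}+m\rho+\frac{m^2}2\frac{\rho'}\rho .
\]
Since $\av{(\log\rho)'}=0$, this proves \eqref{eq:v0}.

If $u\in\mathcal Z(K)$, then $u(x)=-\int_{x-D}^xv(x,x-t)u(t)\,dt$ for large $x$. Differentiating repeatedly shows that $u$ is smooth there, with
\begin{equation}\label{eq:deriv}
|u^{(j)}(x)|\le c_j\|u\|_{L_2[x-D,x]} .
\end{equation}
For $s\in\mathcal Z(H)$ put $u=H_0(\chi_{[0,\infty)}s)$, which is well defined by causality. Then $u\in\mathcal Z(K)$. Its growth rate is at most that of $s$, because $H_0$ is a causal contraction. The reverse inequality follows from $s=(1+\D)^mu$ on $(0,\infty)$ and \eqref{eq:deriv}.

Every $u\in\mathcal Z(K)$ agrees for large $x$ with such an image. Indeed, cut $u$ off smoothly on a left half--line and apply $(1+\D)^m$. So $H$ and $K$ have the same codimensions $n(\gamma)$.
\end{proof}

\subsection{Combining the Results}
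If $H=KH_0$ with $H_0\in\M_2$ and $K\in1+\M_2$, put $\Gamma=BH_0H_0^*$. Lemma~\ref{lem:sections}(b), (F1) and \eqref{eq:Delta} give
\begin{equation}\label{eq:split}
\Phi_H(B)=\tau\varphi(\Gamma)+\tau\big(p(\Gamma)(K^*K-1)\big)+\Delta(\Gamma,K^*K).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let first $v$ be bounded and of finite delay. Use \eqref{eq:split} with $H_0=G$. Write the same decomposition of $\Phi_{|\hat h|^2}(B)$ in the algebra of symbols, with $\Gamma=B|\hat g|^2$ and $K=1+\hat v$, and call its remainder $\Delta_\fr$.

The first two terms of the two decompositions coincide. The first is $\int\varphi(B|\hat g|^2)\,d\omega$ in both cases. For the second, $R=p(BGG^*)$ is a convolution, so $VR^{1/2}$ has the transfer function $\hat v\,p(B|\hat g|^2)^{1/2}$. Plancherel's theorem then gives
\[
\tau\big(R(V+V^*+V^*V)\big)=\av{\int p(B|\hat g|^2)\big(2\re\hat v+|\hat v|^2\big)d\omega}.
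\]
Hence $\Phi_H-\Phi_{|\hat h|^2}=\Delta-\Delta_\fr$. By Lemma~\ref{lem:sandwich}(b) and Lemma~\ref{lem:jensen}, with $\Lambda,\Lambda_\fr\ge0$, both remainders lie in $[-\varepsilon,3\varepsilon]$. Thus
\begin{equation}\label{eq:four}
|\Phi_H(B)-\Phi_{|\hat h|^2}(B)|\le4\varepsilon\qquad\text{for all }B .
\end{equation}
If $\hat g\ne0$ almost everywhere, Lemma~\ref{lem:sandwich}(a) and Lemma~\ref{lem:jensen} give $\Delta\to2\Lambda(K)-\varepsilon$ and $\Delta_\fr\to2\Lambda_\fr(K)-\varepsilon$. With \eqref{eq:transfer} this proves (ii).

For general $v$, truncate it to $\{|v|\le n,\ z\le n\}$. The truncated channels satisfy $\|H-H_n\|_\tau\le\|\hat g\|_\infty\|V-V_n\|_\tau\to0$. Both $\Phi_H(B)$ and $\Phi_{|\hat h|^2}(B)$ are continuous in this norm, the latter because $\varphi$ is Lipschitz. So \eqref{eq:four} persists, and \eqref{eq:main4} follows from \eqref{eq:transfer}.

For the last claim in (i), take $\hat g=\chi_{[-N/2,N/2]}$ and $v(x,z)=e^{2\pi iNx}v_0(z)$. Here $N$ is a positive integer, and $v_0\ne0$ is causal, bounded and of finite delay, with $\|v_0\|_{L_1}<1$. The ranges of $G$ and $VG$ occupy disjoint bands. So $H^*H$ is the convolution with symbol $(1+|\hat v_0|^2)\hat g$. On the other hand, $\log|1+e^{2\pi iNx}\hat v_0(\omega)|^2$ has mean zero in $x$. By \eqref{eq:transfer},
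\[
\lim_{S\to\infty}\big(I(S)-I_{|\hat h|^2}(S)\big)=\int_{-N/2}^{N/2}\log(1+|\hat v_0|^2)\,d\omega .
\]
The ratio of this number to $\varepsilon=\|v_0\|_{L_2}^2$ tends to $1$ if $N\to\infty$ and $v_0$ is scaled to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
\emph{The reference channel.} Put $\varsigma_0=(1+(2\pi\omega/\rho(x))^2)^{-m}$, and let $\Gamma=BH_0H_0^*$. By \eqref{eq:kernel},
\[
\Phi_0(B):=\tau\varphi(\Gamma)=\frac{\av{\rho}}\pi\int_0^\infty\varphi\big(B(1+w^2)^{-m}\big)dw=\Phi_{\varsigma_0}(B).
\]
The derivative of $\varphi$ with respect to $\log\lambda$ is $p(\lambda)$, which increases to $1$. So $\varphi(Bw^{-2m})-\varphi(B(1+w^2)^{-m})$ lies between $0$ and $m\log(1+w^{-2})$, and it converges to the latter. That function has integral $m\pi$ over $(0,\infty)$. Integrating $\varphi(Bw^{-2m})$ explicitly, we get
\begin{equation}\label{eq:ref}
\Phi_0(B)=\frac{4m^2\av{\rho}}{(2m+1)\pi}B^{1/2m}-m\av{\rho}+o(1).
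\end{equation}
If the first term alone is inserted in \eqref{eq:dual}, the infimum is $a_mS^{1/(2m+1)}$.

\emph{The capacity.} Use \eqref{eq:split} with the factorization of Lemma~\ref{lem:factor}. The operator $R=p(\Gamma)$ has a kernel of the form \eqref{eq:kernel}, with
\[
c(t)=\frac\beta{2\pi}\int\big(1-(\beta^{-2}+w^2)^m\big)_+e^{i\beta wt}dw,\qquad\beta=B^{1/2m}>1 .
\]
The function under the Fourier integral is even and supported in $[-1,1]$, and its derivative has total variation at most $8m$. Hence $c$ is even, $\int c=1-1/B$, and $|c(t)|\le\mathrm{const}\cdot\beta/(1+\beta^2t^2)$. Substitute $t=y(x)-y(x-z)$, for which $dt=\rho(x-z)\,dz$. Since only $t\ge0$ occurs,
\[
\tau(VR)=\av{\int_0^Dv(x,z)\sqrt{\rho(x)\rho(x-z)}\;c\big(y(x)-y(x-z)\big)dz}\to\tfrac12\av{v(x,0)}.
\]
By (F3), $\tau(RV^*V)\to\|V\|_\tau^2$. By Lemmas~\ref{lem:sandwich}(a), \ref{lem:jensen} and \ref{lem:factor}, $\Delta(\Gamma,K^*K)\to2\Lambda(H)-\|V\|_\tau^2$. Adding these limits and using \eqref{eq:v0} gives
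\[
\Phi_H(B)-\Phi_0(B)\to\kappa+m\av{\rho}+2\Lambda(H).
\]
Now \eqref{eq:main1} follows from \eqref{eq:ref} and \eqref{eq:transfer}.

\emph{The symbols.} The kernel of $H^*H$ is $\int\overline{h(t,t-x)}h(t,t-x')\,dt$. Therefore
\[
\sigma(x,\omega)=\int_0^\infty\!\!\int_0^\infty\overline{h\big(x+\tfrac{z_1+z_2}2,z_1\big)}\,h\big(x+\tfrac{z_1+z_2}2,z_2\big)\,e^{2\pi i\omega(z_1-z_2)}dz_1dz_2 .
\]
The same integral with time argument $x$ equals $|\hat h|^2$. Let $\varsigma$ be either symbol and put $A=\varsigma_+/\varsigma_0$. Repeated integration by parts in $z_1$ and $z_2$ shows that $A$ is bounded and
\[
A=1+b(x)/\omega+O(\omega^{-2})\qquad(|\omega|\to\infty),
\]
uniformly, with $b$ bounded. Apply \eqref{eq:Delta} in the algebra of symbols, with $\Gamma=B\varsigma_0$. Since $p(B\varsigma_0)$ is even in $\omega$, the term $b/\omega$ cancels, and the linear term converges to $\av{\pv(A-1)\,d\omega}$. Lemma~\ref{lem:sandwich}(a) then yields
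\begin{equation}\label{eq:symbols}
\Phi_\varsigma(B)-\Phi_0(B)\to\av{\pv(A-1)\,d\omega}-\av{\int\eta(A)\,d\omega}=\av{\pv\log A\,d\omega}\in[-\infty,\infty).
\end{equation}

For $\varsigma=|\hat h|^2$ we have $A=|1+\hat v_1|^2$, where $1+\tilde v_1(x,\zeta)=\tilde h(x,\zeta)(1+\zeta/\rho(x))^m$. The function $v_1$ is stationary, bounded, smooth for $z\ge0$ and supported in $[0,D]$. It satisfies $v_1(x,0)=\partial_z^mh(x,0)/\rho^m+m\rho$. Fourier inversion at the jump gives $\pv\hat v_1\,d\omega=v_1(x,0)/2$. The functions $1+\tilde v_1$ and $\tilde h$ have the same zeros in $\re\zeta>0$. By the second identity in \eqref{eq:jensen}, the limit \eqref{eq:symbols} is therefore $\kappa+m\av{\rho}+2\Lambda_\fr(H)$. This proves \eqref{eq:main2}. Subtracting the limits \eqref{eq:symbols} for the two symbols and using \eqref{eq:transfer} proves \eqref{eq:main3}.

Finally let $\varsigma=\sigma$. Replace $A$ by $1$ on a bounded band of frequencies outside of which $A\ge1/2$. This changes $\Phi_\sigma$ by $O(\log B)$ and makes the limit \eqref{eq:symbols} finite. So $\Phi_\sigma/\Phi_0\to1$, and hence $I_\sigma/I\to1$.
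\end{proof}

\subsection{The Sign of the Error}
\begin{proposition}\label{prop:sign}
(a) Let $v$ be as in Lemma~\ref{lem:jensen}, with $\int|v(x,z)|\,dz\le1$ for all $x$. Then $\Lambda(1+V)=\Lambda_\fr(1+V)=0$.

(b) In Theorem~\ref{thm:1} let $m=1$, and let $h(x,z)/h(x,0)$ be real and nonincreasing in $z\ge0$. Then $\Lambda(H)=\Lambda_\fr(H)=0$.

(c) Among the $1$--periodic channels of Theorem~\ref{thm:1} with $m=1$, the number $\Lambda(H)-\Lambda_\fr(H)$ is unbounded above and below.
\end{proposition}
\begin{proof}
(a) Let $\gamma>0$. Since $v$ is bounded, $q=\sup_x\int|v|e^{-\gamma z}dz<1$. So $1+\tilde v$ has no zeros with real part $\gamma$. If $u\in\mathcal Z(1+V)$, then for large $x$ the function $u$ is locally bounded and
\[
e^{-\gamma x}|u(x)|\le q\sup_{x-D\le t\le x}e^{-\gamma t}|u(t)| .
\]
Hence $e^{-\gamma x}u(x)$ stays bounded, and $n(\gamma)=0$.

(b) The function $v=\partial_zh/h(x,0)$, for $z\ge0$, satisfies the assumption of (a), and $\zeta\tilde h=h(x,0)(1+\tilde v)$. If $s\in\mathcal Z(H)$, integration by parts shows that $u=\int_0^xs$ lies in $\mathcal Z(1+V)$. By (a) and \eqref{eq:deriv}, $s=u'$ has growth rate zero.

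(c) Replacing $h(x,z)$ by $h(kx,kz)$ with $k\in\mathbb N$ multiplies both numbers by $k$. So one example of each sign suffices. Fix $h_0\in C^\infty[0,\infty)$ with $h_0'<0$ on $[0,\frac12)$ and $h_0=0$ on $[\frac12,\infty)$.

\emph{Negative sign.} Put $F(z)=\int_0^zh_0(t)e^{-t}dt$. Choose a smooth real $1$--periodic $\vartheta$ with $\vartheta(-z)=2\pi F(z)/F(\frac12)$ for $0\le z\le\frac12$. Let $h(x,z)=h_0(z)e^{i\vartheta(x-z)}$. This channel rotates the phase of the input and then convolves with $h_0$, so $\Lambda=0$ by (b). But
\[
\tilde h(0,1)=\int_0^{1/2}F'(z)e^{2\pi iF(z)/F(1/2)}dz=0 .
\]
By Hurwitz's theorem, $\tilde h(x,\cdot)$ has a zero near $1$ for all $x$ near $0$. Hence $\Lambda_\fr>0$.

\emph{Positive sign.} Put $\vartheta(x)=2\pi x+\frac12\sin2\pi x$, and choose $\psi\in C_c^\infty(0,\frac12)$ with $\int\psi(z)e^{-z}dz=1$. For $N\in\mathbb N$ let
\[
h(x,z)=h_0(z)-b(x)\psi(z)e^{-iN\vartheta(x-z)},\qquad b(x)=\int_0^\infty h_0(z)e^{-z}e^{iN\vartheta(x-z)}dz .
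\]
This channel is $1$--periodic and annihilates $s(x)=e^{x+iN\vartheta(x)}$. So $\Lambda\ge1$.

Since $\vartheta'\ge\pi$, integration by parts gives $b=O(1/N)$. The derivatives $\vartheta''$ and $\vartheta'''$ have no common zero. So van der Corput's lemma \cite[Ch.~VIII]{Ste} bounds $\int\psi(z)e^{-iN\vartheta(x-z)-\zeta z}dz$ by $O(N^{-1/3})$, uniformly in $x$ and $\re\zeta\ge0$. After one integration by parts it also bounds this integral by $O(N^{2/3}/|\zeta|)$. Thus $(1+|\zeta|)\,|\tilde h-\tilde h_0|=O(N^{-1/3})$.

On the other hand, $\zeta\tilde h_0(\zeta)=\int_0^\infty|h_0'|(1-e^{-\zeta z})\,dz$ has positive real part for $\zeta\neq0$, $\re\zeta\ge0$, and it tends to $h_0(0)$ at infinity. Also $\tilde h_0(0)>0$. So $(1+|\zeta|)|\tilde h_0|$ is bounded below on this half--plane. For large $N$ it follows that $\Lambda_\fr=0$.
\end{proof}

\section{Conclusion}
Time--frequency water--filling is not an exact capacity formula for a fixed time--varying channel, but its error can be controlled without slow variation. For smooth causal channels of finite delay with a nondegenerate leading coefficient, water--filling over $|\hat h|^2$ misses the capacity by $2(\Lambda-\Lambda_\fr)+o(1)$ at high power. For a filtered direct path with causal scattering of mean energy $\varepsilon$, it misses the capacity by at most $4\varepsilon$ at every power. We have not determined the best constant in this bound, which lies between $1$ and $4$. Theorem~\ref{thm:1} also leaves open the case in which the leading coefficient fades through zero.

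\begin{thebibliography}{99}
\bibitem{Hol} J.~L. Holsinger, ``Digital communication over fixed time-continuous channels with memory, with special application to telephone channels,'' MIT Res. Lab. Electron., Tech. Rep. 430, 1964.
\bibitem{Gal} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{BS} S. Barbarossa and A. Scaglione, ``On the capacity of linear time-varying channels,'' in \emph{Proc. IEEE ICASSP}, 1999.
\bibitem{FS} B. Farrell and T. Strohmer, ``Eigenvalue estimates and mutual information for the linear time-varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011; arXiv:0802.4330.
\bibitem{Ham} E. Hammerich, ``Waterfilling theorems for linear time-varying channels and related nonstationary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016; arXiv:1509.05668.
\bibitem{Jung} P. Jung, ``The Szeg\"o-asymptotics for doubly-dispersive Gaussian channels,'' arXiv:1803.03494, 2018.
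\bibitem{LZS} N. Levy, O. Zeitouni and S. Shamai, ``On information rates of the fading Wyner cellular model via the Thouless formula for the strip,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010; arXiv:0806.2991.
\bibitem{HMP} W. Hachem, A. Moustakas and L. Pastur, ``The Shannon's mutual information of a multiple antenna time and frequency dependent channel: an ergodic operator approach,'' arXiv:1504.00847, 2015.
\bibitem{HHS} W. Hachem, A. Hardy and S. Shamai, ``Mutual information of wireless channels and block-Jacobi ergodic operators,'' arXiv:1811.04734, 2018.
\bibitem{Igl} P.~A. Iglesias, ``Logarithmic integrals and system dynamics: an analogue of Bode's sensitivity integral for continuous-time, time-varying systems,'' \emph{Linear Algebra Appl.}, vol.~343--344, 2002.
\bibitem{SB} H. Sandberg and B. Bernhardsson, ``A Bode sensitivity integral for linear time-periodic systems,'' \emph{IEEE Trans. Automat. Control}, vol.~50, 2005.
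\bibitem{DFP} G. De Nicolao, G. Ferrari-Trecate and S. Pinzoni, ``Zeros of continuous-time linear periodic systems,'' \emph{Automatica}, vol.~34, pp.~1651--1655, 1998.
\bibitem{LPV} D. Lenz, N. Peyerimhoff and I. Veseli\'c, ``Groupoids, von Neumann algebras and the integrated density of states,'' \emph{Math. Phys. Anal. Geom.}, vol.~10, 2007.
\bibitem{FaK} T. Fack and H. Kosaki, ``Generalized $s$-numbers of $\tau$-measurable operators,'' \emph{Pacific J. Math.}, vol.~123, 1986.
\bibitem{FuK} B. Fuglede and R.~V. Kadison, ``Determinant theory in finite factors,'' \emph{Ann. of Math.}, vol.~55, 1952.
\bibitem{LS} A. Laptev and Yu. Safarov, ``Szeg\"o type limit theorems,'' \emph{J. Funct. Anal.}, vol.~138, 1996.
\bibitem{PPV} Y. Polyanskiy, H.~V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{HP} F. Hansen and G.~K. Pedersen, ``Jensen's operator inequality,'' \emph{Bull. London Math. Soc.}, vol.~35, 2003.
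\bibitem{Rue} D. Ruelle, ``Characteristic exponents and invariant manifolds in Hilbert space,'' \emph{Ann. of Math.}, vol.~115, pp.~243--290, 1982.
\bibitem{Ste} E.~M. Stein, \emph{Harmonic Analysis}. Princeton Univ. Press, 1993.
\end{thebibliography}
\end{document}
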